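# On Noise-Tolerant Similarity Prediction in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online prediction of pairwise similarities when labels may be wrong and the hidden clustering may change over time. Given a horizon $m$, an accuracy $\varepsilon$, and any initial guess of the clustering, our randomized algorithm makes at most
$$(1+\varepsilon)L+\mathrm{poly}(1/\varepsilon)\,(1+P)$$
mistakes in expectation on every sequence fixed in advance (an oblivious adversary). Here $L$ is the number of wrong labels, and $P$ is the number of times an item changes cluster, counted from the initial guess. Each round takes $\mathrm{poly}(\log m,1/\varepsilon)$ arithmetic operations. Neither bound involves the number of items or clusters, and the mistake bound has no logarithmic factor. For fixed $\varepsilon$ it is optimal up to a constant factor in the worst case. The polynomials have large degree. As a consequence, we obtain distribution-free generalization bounds for noisy pairs, with training time nearly linear in the sample size.

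## 1. Introduction

In pairwise clustering, a set $V$ of $n$ items is partitioned into unknown groups, and a learner is told, for some pairs of items, whether they lie in the same group. Entity Resolution is a typical source of such data, with records as items and real-world entities as groups. The labels come from annotators or matching rules, so some of them are wrong. Community detection adds a second difficulty, since people move between communities. In both applications $n$ is very large, and an imperfect clustering is often available from the start.

Pasteris, Vitale, Gentile and Herbster (2018) studied the online version of this problem for correct labels and a fixed clustering with cluster sizes $d_1\le\dots\le d_k$. A folklore algorithm makes at most $n-k$ mistakes, and their algorithm OPPA makes at most $5(n-d_k)$. Both run at the speed of a disjoint-set structure. Neither ever undoes a merge, so one wrong label can cause an unbounded number of mistakes. The natural noise-tolerant alternative is Matrix Winnow. As those authors point out, it loses a factor $\log n$ in the mistake bound and needs cubic time per round.

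We show that, against an oblivious adversary, noise can be tolerated with no logarithmic loss and in polylogarithmic time per round. The bound also relates prediction mistakes to the misclassification distance ER between clusterings. Indeed, $n-k$ and $n-d_k$ are the ER distances from the ground truth to two particular guesses, namely all singletons and a single cluster. Our bound holds for any guess, and for a moving ground truth it scales with the ER length of the path that the ground truth follows.

The proof has three steps. First, boosting and a splitting of items into short-lived copies reduce the problem to gaining a small advantage on a graph of constant degree. Second, we show that whenever such a graph has a good clustering, sums over walks of length about $\log\log m$ either give an advantage directly or provide useful features of very small Euclidean norm. Third, we give a fast learner for such features. Its regret has a logarithmic factor, which the small norm cancels. The second step is the main one.

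**Related work.** Matrix Winnow is due to Warmuth (2007). Gentile et al. (2013) adapted it to similarity prediction. They also gave a Perceptron with polylogarithmic time per round, whose mistake bound is roughly the square of Winnow's. Hazan et al. (2012) obtained regret $O(\sqrt{nm\log n})$ against two-cluster partitions, in roughly cubic time per round. The log-determinant regularizer removes the logarithm (Christiano, 2014; Moridomi et al., 2017), but these methods optimize over $n\times n$ matrices in every round. Our way of charging for a moving comparator follows Herbster and Warmuth (1998).

Sketching speeds up matrix multiplicative weights (Arora and Kale, 2007; Allen-Zhu and Li, 2017; Carmon et al., 2019). Recently, the update of Oja (1982) with a random step size was shown to have nearly optimal regret for online PCA (arXiv:2612.21107). The online guarantees in this line of work concern linear gains under a trace constraint. Similarity prediction also needs each single prediction to be bounded, and enforcing this makes the updates depend on the learner's own sketch.

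Our third step uses a product of Oja-type updates. Bounding a sum of noncommuting matrices through such a product, by complex interpolation, is an idea of Sutter et al. (2017), also used by Garg et al. (2018). Our boosting step uses the potential and the sign correction of Kalai and Kanade (2009), arranged online as in Beygelzimer et al. (2015). Our walks are relatives of non-backtracking walks (e.g., Bordenave et al., 2015), and our rule for skipping edges resembles the trimming of Feige and Ofek (2005). Unlike those two papers, we do not assume that the graph is random.

## 2. Preliminaries and Notation

A clustering $\mathcal D$ is a partition of $V=\{1,\dots,n\}$. We write $\mathcal D(v,w)=1$ if $v$ and $w$ share a cluster, and $\mathcal D(v,w)=-1$ otherwise. A coloring $\lambda:V\to\mathbb N$ *represents* the clustering formed by its color classes.

The misclassification distance $\mathrm{ER}(\mathcal C,\mathcal D)$ is the least number of items that must be recolored to turn a given representation of $\mathcal C$ into a representation of $\mathcal D$. It is a metric. The Hamming distance $\mathrm{HA}$ between two $\pm1$ similarity functions is the number of ordered pairs on which they differ.

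Unmarked norms are Euclidean, and all constants in $O(\cdot)$ are absolute. Running time counts arithmetic operations, random draws and memory accesses at unit cost. We use three standard facts.

* **Hedge** (Cesa-Bianchi and Lugosi, 2006). Given $I$ experts with gains in $[-1,1]$ and at most $T$ rounds, a deterministic online mixture gains at least as much as the best expert, less $\sqrt{2T\ln I}$.
* **Random projections** (Achlioptas, 2003). Let $\Xi$ have $r$ columns and independent uniform $\pm r^{-1/2}$ entries. For fixed real $a$ and $\eta\in(0,1)$, we have $\|a^\top\Xi\|^2\in(1\pm\eta)\|a\|^2$ except with probability $2e^{-\eta^2r/12}$.
* **Hadamard's three-circle theorem.** For a nonzero Laurent polynomial $f$, the function $s\mapsto\log\max_{|w|=e^s}|f(w)|$ is convex.

### 2.1. Learning settings

In the online setting, the learner receives a horizon $m\ge2$ and access to a coloring $\lambda_0$ that represents an initial guess $\mathcal D_0$. In round $t$ it sees a pair $(v_t,w_t)$, predicts a label, and then sees $y_t\in\{-1,1\}$. The sequence is arbitrary, but it is fixed before the learner draws its random bits. For clusterings $\mathcal D_1,\dots,\mathcal D_m$, set
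$$L=\big|\{t:y_t\ne\mathcal D_t(v_t,w_t)\}\big|,\qquad P=\sum_{t=1}^m\mathrm{ER}(\mathcal D_{t-1},\mathcal D_t).$$
The learner knows neither quantity. We may assume $v_t\ne w_t$, since otherwise predicting $1$ agrees with every clustering.

In the batch setting, the $m$ labeled pairs are drawn independently from an unknown distribution.

## 3. Online Similarity Prediction with Noise

The following is our main result. The algorithm is described in Sections 4 and 5, and all proofs are in the appendix.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a randomized algorithm that takes $(\varepsilon^{-1}\log m)^{O(1)}$ time per round and has the following guarantee. For every sequence of $m$ examples fixed in advance and all clusterings $\mathcal D_1,\dots,\mathcal D_m$, its number $M$ of mistakes satisfies*
$$\mathbb E M\le(1+\varepsilon)L+(2/\varepsilon)^{O(1)}(1+P).$$

Consider a fixed ground truth and a fixed $\varepsilon$. The guess $\mathcal D_0=\{V\}$ gives $(1+\varepsilon)L+O(1+n-d_k)$ mistakes, and the all-singletons guess gives $(1+\varepsilon)L+O(1+n-k)$. These are noise-tolerant forms of the bounds for OPPA and the folklore algorithm. Those two algorithms remain preferable on noise-free data, since they have small constants and allow an adaptive adversary.

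We complement Theorem 1 with two lower bounds. Call an algorithm *pair-local* if it keeps one memory cell per item and, in round $t$, reads and writes only the cells of $v_t$ and $w_t$. The cells may have unlimited size and may be initialized with shared randomness.

**Theorem 2.**
*(i) Let $\mathcal D_0=\{V\}$, and let $\ell,p\ge0$ be integers with $2p+2\le n$. There is a distribution over sequences and fixed clusterings, with $\mathbb EL=\ell$ and $\mathbb EP=p$, on which every algorithm has $\mathbb EM=\ell+p$.*

*(ii) If $n$ is a power of two, every pair-local algorithm has $\mathbb EM\ge\frac14n\log_2n$ on some noise-free sequence with at most two fixed clusters.*

By (i), the coefficient of $L$ cannot be below one, and the dependence on $P$ must be linear. By (ii), Theorem 1 is out of reach for any method that only updates embeddings of the two queried items.

**Randomly drawn sequences.** Following Helmbold and Warmuth (1995), freeze the algorithm at the start of a uniformly random round, and call the resulting predictor $\hat Y$. Listing every pair in increasing order makes $\hat Y$ symmetric. Theorem 4 of Pasteris et al. (2018) states that their cubic-time procedure RGCA turns any similarity graph $\hat Y$ into a clustering $\mathcal C$ such that, for every $\mathcal D$ with cluster sizes $d_1\le\dots\le d_k$,
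$$\mathrm{ER}(\mathcal C,\mathcal D)=O\Big(\min_j\Big\{\mathrm{HA}(\hat Y,\mathcal D)/d_j+\sum_{i<j}d_i\Big\}\Big).\tag{1}$$

**Corollary 3.** *Let $\mathcal D$ be any clustering and put $P=\mathrm{ER}(\mathcal D_0,\mathcal D)$. For every distribution over labeled pairs,*
$$\Pr[\hat Y(v,w)\ne y]\le(1+\varepsilon)\Pr[\mathcal D(v,w)\ne y]+(2/\varepsilon)^{O(1)}\frac{1+P}{m}.$$
*If the pairs are uniform on $V^2$ and are labeled by an arbitrary symmetric matrix $Y$, then for $\varepsilon=1$ the output $\mathcal C$ of RGCA on $\hat Y$ satisfies*
$$\mathbb E\,\mathrm{ER}(\mathcal C,\mathcal D)=O\Big(\min_j\Big\{\frac1{d_j}\Big(\mathrm{HA}(Y,\mathcal D)+\frac{n^2(1+P)}m\Big)+\sum_{i<j}d_i\Big\}\Big).$$

The first bound is a sampling distribution-free guarantee with efficient training, a direction raised by Pasteris et al., and it allows arbitrary labels. The second extends their Eq. (4) to noisy labels and arbitrary guesses.

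## 4. From Mistakes to Graphs of Bounded Degree

Our subroutines output a *stake* $h_t\in[-1,1]$ before seeing $y_t$, and they gain $y_th_t$. It is enough to secure a small fraction of the comparator's gain.

**Theorem 4.** *For $\delta\in(0,1/6]$ there are $\kappa\in(0,1]$ with $1/\kappa=(\delta^{-1}\log m)^{O(1)}$, a number $\Lambda=\delta^{-O(1)}$, and a randomized learner (Algorithm 2) taking $(\delta^{-1}\log m)^{O(1)}$ time per round, with the following property. On every fixed sequence of $T\le m$ examples, and for all $\mathcal D_1,\dots,\mathcal D_T$,*
$$\mathbb E\sum_ty_th_t\ge\kappa\Big(\sum_ty_t\mathcal D_t(v_t,w_t)-\delta T-\Lambda(1+P)\Big).$$

Algorithm 1 boosts this learner. Each stage trains mostly on rounds where the earlier stages lack a large margin, and this removes the term $\delta T$. We use the convention $\mathrm{sgn}(0)=1$.

> **Algorithm 1: The main algorithm.**
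>
> **Initialization.** Set $\delta=\varepsilon/6$, $\alpha=\kappa\delta/4$, $\rho=\ln\frac m{\alpha\kappa}$, $\nu=\frac{\alpha\kappa\delta}{1+\rho}$, and $S=\lceil\rho/\nu\rceil$. Start $S$ independent copies of Algorithm 2, numbered from $0$. Draw $j^*\in\{0,\dots,S-1\}$ with probability proportional to $(1-\nu)^{S-1-j^*}$.
>
> **For** $t=1,\dots,m$:
> 1. Obtain the stake $h_{j,t}$ of each copy $j$ on $(v_t,w_t)$.
> 2. Set $G_{0,t}=0$. Let $G_{j+1,t}$ be $G_{j,t}+\alpha\big(h_{j,t}-\kappa(1-3\delta)\,\mathrm{sgn}\,G_{j,t}\big)$, clipped to $[-\rho,\rho]$.
> 3. Predict $\mathrm{sgn}\,G_{j^*,t}$ and observe $y_t$.
> 4. For each $j$, give $y_t$ to copy $j$ with probability $\pi_{j,t}=\min\{1,e^{-y_tG_{j,t}}\}$. Otherwise restore that copy to its state before the round.

Algorithm 2 reduces its task to the following special case. An *$(N,\Delta)$-sequence* is a sequence of labeled edges $e_t=\{u_t,v_t\}$, with $u_t\neq v_t$, on $N$ nodes, in which every node occurs at most $\Delta$ times. Parallel edges are allowed. Its length is $T\le\Delta N/2$.

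**Theorem 5.** *Let $\beta\in(0,1/2]$ and $\Delta=\lceil\beta^{-700}\rceil$. There is $N_0=\beta^{-O(1)}$ such that, for every $N\ge N_0$, a randomized learner taking $(\beta^{-1}\log N)^{O(1)}$ time per round achieves*
$$\mathbb E\sum_ty_th_t\ge\kappa_0\Big(\sum_ty_tx_{u_t}x_{v_t}-2\beta\Delta N\Big)$$
*on every fixed $(N,\Delta)$-sequence and for all $x\in\{-1,1\}^N$. Here $\kappa_0\in(0,1]$ and $1/\kappa_0=(\beta^{-1}\log N)^{O(1)}$.*

Scaling the stakes replaces $\kappa_0$ by any smaller positive number. We therefore use one value of $\kappa_0$ for all $N\le\max\{N_0,8m\}$.

Cut the occurrences of each item into consecutive *stints* of $\Delta$ occurrences. An occurrence in the first stint of $v$ is handed to the initial cluster $\lambda_0(v)$. The occurrences handed to an initial cluster are in turn cut into consecutive *blocks* of $\Delta$. Each stint after an item's first is a node, and so is each block after a cluster's first.

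> **Algorithm 2: The weak learner.**
>
> **Initialization.** Set $\beta=\delta/64$ and $\kappa=\kappa_0/4$.
>
> **For** $t=1,2,\dots$:
> 1. If $t=2^e$, restart the learner of Theorem 5 with $N=N_{(e)}:=\max\{N_0,\lfloor2^{e+3}/\Delta\rfloor\}$.
> 2. If both occurrences are handed to the same initial cluster, stake $\kappa$.
> 3. Otherwise, if one of them falls in a first block, stake $-\kappa$.
> 4. Otherwise they belong to two distinct nodes. Pass this edge to the learner of Theorem 5, obtain its stake $h'$, stake $h'/2-\kappa$, and pass it the label.

## 5. Prediction on Graphs of Bounded Degree

On an $(N,\Delta)$-sequence, matrix multiplicative weights has a regret bound of order $N\sqrt{\Delta\log N}$. For constant $\Delta$ this exceeds the number of rounds. The next theorem replaces edges by features that are spread over many coordinates.

**Theorem 6.** *Let $\beta,\Delta$ be as in Theorem 5, let $J\ge2^{12}$ be a power of two, and put $n'=J\Delta N$. There is a deterministic procedure that, in each round of an $(N,\Delta)$-sequence and before seeing $y_t$, computes in $\Delta^{O(J)}$ time*

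* *a number $\xi_t$ with $|\xi_t|\le\Delta^{O(J)}$, and*
* *vectors $q_t^1,\dots,q_t^I\in\mathbb R^{n'}$, where $I=O(J^4)$, each with $\Delta^{O(J)}$ nonzero entries, $\|q^\iota_t\|_1\le1$, and $\|q^\iota_t\|^2\le\beta^{33J}$.*

*If $\sum_ty_tx_{u_t}x_{v_t}\ge\beta\Delta N$ for some $x\in\{-1,1\}^N$, then either $\sum_ty_t\xi_t\ge N$, or there are $\iota$ and $z\in[-1,1]^{n'}$ with*
$$\Big|\sum_ty_t\langle q_t^\iota,z\rangle^2\Big|\ge\beta^{15J}n'.$$

The squared norm $\beta^{33J}$ is much smaller than the square of the advantage $\beta^{15J}$. This leaves room for the logarithm in the following bound.

**Theorem 7.** *Let $\sigma>0$, $\eta\in(0,1/10]$, and let $K\ge\eta^{-2}$ be an integer. Consider a fixed sequence of $T\le n'$ examples $(q_t,y_t)$, where $q_t\in\mathbb R^{n'}$ has fewer than $K$ nonzero entries, $\|q_t\|_1\le1$, and $\|q_t\|^2\le\sigma$. Algorithm 3 takes $(K\log n')^{O(1)}$ time per round, and for every $z\in[-1,1]^{n'}$,*
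$$\mathbb E\sum_ty_th_t\ge\sum_ty_t\langle q_t,z\rangle^2-O\Big(n'\Big(\eta+\frac{\sigma\log(n'K)}\eta\Big)\Big).$$

Algorithm 3 gives each coordinate $K$ slots, at levels $0,\dots,K-1$. Each slot holds a *token*, and tokens only move upward. Each level makes its decisions with its own sketch, so no sketch is applied to a vector that it has influenced.

> **Algorithm 3: The learner for spread features.**
>
> **Initialization.** Let $Q=3n'K$, and let $\Omega$ consist of $2K+1$ equally spaced points on the circle $|w|=e^\eta$. Let $\Xi_0,\dots,\Xi_{K-1}$ be independent random projections, each with one row per token and $\Theta(\eta^{-2}\log(n'K))$ columns. Set $U_{w,l}=\Xi_l$ for $w\in\Omega$. Rows are generated when first needed.
>
> **For** $t=1,\dots,T$:
> 1. Extend $q_t/\sqrt\sigma$ to a unit vector $a_t$, using one new coordinate.
> 2. For each level $l$, let $a_{t,l}$ be the vector on tokens that places $a_t(i)$ on the token in slot $(i,l)$. Compute
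> $$\hat p_{t,l}=\frac1{Q|\Omega|}\sum_{w\in\Omega}\|a_{t,l}^\top U_{w,l}\|^2,\qquad h_{t,l}=\min\{1,\hat p_{t,l}\}.$$
> 3. Stake $h_t=\frac1K\sum_lh_{t,l}$ and observe $y_t$.
> 4. For each $l$, set $\tau_{t,l}=0$ if $y_t=h_{t,l}=1$, and $\tau_{t,l}=y_t$ otherwise. For all $w$ and $l'$, multiply $U_{w,l'}$ on the left by the *gate* $\mathrm{Id}+(w^{\tau_{t,l}}-1)a_{t,l}a_{t,l}^\top$.
> 5. For each $i$ in the support of $a_t$, move its tokens up one level, retire the top one, and put a new token at level $0$.

## 6. Conclusions and Open Problems

Against an oblivious adversary, a clustering can be tracked from noisy pairs in polylogarithmic time per round. The cost is $1+\varepsilon$ mistakes per wrong label and $\mathrm{poly}(1/\varepsilon)$ mistakes per item move.

Our exponents are far too large for practical use, and a simple algorithm with the same guarantee would be valuable. We also do not know whether the result holds against an adaptive adversary, since the proofs of Theorems 1 and 7 use the independence of the sequence from the sketches.

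## Appendix A. Proofs

### A.1. Proof of Theorem 1

Let $\phi(s)=e^{-s}$ for $s\ge0$ and $\phi(s)=1-s$ for $s<0$. With $\pi=\min\{1,e^{-s}\}=-\phi'(s)$, Taylor's theorem gives
$$\phi(s+d)\le\phi(s)-\pi d+\pi d^2\qquad\text{for }|d|\le1/2.$$
Put $\Phi_j=\sum_t\phi(y_tG_{j,t})$ and $W_j=\sum_t\pi_{j,t}$. Let $M_j$ count the mistakes of $\mathrm{sgn}\,G_{j,t}$. A mistaken round has $\pi_{j,t}=1$, so
$$\sum_t\pi_{j,t}\,y_t\,\mathrm{sgn}\,G_{j,t}=W_j-2M_j.$$

Condition on the random bits of all stages before $j$, which fixes every $\pi_{j,t}$. The subsequence given to copy $j$ is independent of that copy's internal bits. By the triangle inequality, the comparator's path along this subsequence has ER length at most $P$. The coin of round $t$ is independent of $h_{j,t}$. Averaging Theorem 4 over the coins therefore gives, with $\Lambda'=\Lambda(1+P)$,
$$\mathbb E\sum_t\pi_{j,t}\,y_th_{j,t}\ge\kappa\,(W_j-2L-\delta W_j-\Lambda').$$

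Each margin changes by at most $2\alpha$, so the second-order terms total at most $4\alpha^2W_j=\alpha\kappa\delta W_j$. Clipping adds at most $me^{-\rho}=\alpha\kappa$. Hence
$$\mathbb E\Phi_{j+1}\le\mathbb E\Phi_j-\alpha\kappa\big(\delta\,\mathbb EW_j+2(1-3\delta)\mathbb EM_j-2L-\Lambda'-1\big).$$
Since $\Phi_j\le(1+\rho)W_j$, this implies
$$\mathbb E\Phi_{j+1}\le(1-\nu)\mathbb E\Phi_j-\alpha\kappa\big(2(1-3\delta)\mathbb EM_j-2L-\Lambda'-1\big).$$

Unroll this inequality, using $\Phi_0=m$, $\Phi_S\ge0$, and $(1-\nu)^Sm\le\alpha\kappa$. The weights $(1-\nu)^{S-1-j}$ sum to at least one, so
$$2(1-3\delta)\,\mathbb EM_{j^*}\le2L+\Lambda'+2.$$
The mistake bound follows from $1/(1-3\delta)\le1+\varepsilon$. The time bound follows from $S=(\delta^{-1}\log m)^{O(1)}$. ∎

### A.2. Proof of Theorem 2

(i) Make each of the items $3,\dots,2p+2$ a singleton independently with probability $1/2$, and put all other items in one cluster. Present the pairs $(1,v)$ for these $2p$ items, with correct labels. Then present $(1,2)$ for $2\ell$ rounds with independent uniform labels. All $2p+2\ell$ labels are independent fair coins, while $\mathbb EP=p$ and $\mathbb EL=\ell$.

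(ii) Identify $V$ with $\{0,1\}^r$ and give each item one of two colors independently at random. In phase $i=1,\dots,r$, present the $n/2$ pairs that differ only in coordinate $i$.

Fix the algorithm's random bits. Before phase $i$, the cell of $v$ depends only on labels inside the subcube through $v$ in the first $i-1$ directions. The two items of a pair in phase $i$ have disjoint subcubes. Swapping the two colors throughout one of these subcubes preserves both cells and flips the pair's label. Each of the $rn/2$ predictions is thus wrong with probability $1/2$. ∎

### A.3. Proof of Corollary 3

Apply Theorem 1 with $\mathcal D_t=\mathcal D$, average over the sample, and divide by $m$. The state before round $t$ is independent of example $t$, which gives the first bound. For uniform pairs and $\varepsilon=1$ it reads
$$\mathbb E\,\mathrm{HA}(\hat Y,Y)\le2\,\mathrm{HA}(Y,\mathcal D)+O(n^2(1+P)/m).$$
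The triangle inequality and (1) give the second bound. ∎

### A.4. Proof of Theorem 4

Every node follows a complete stint or block of the same item or cluster. After $t$ rounds there are therefore at most $2t/\Delta$ nodes of each kind. Hence, between restarts, the learner of Theorem 5 sees a fixed $(N_{(e)},\Delta)$-sequence. Summing over restarts,
$$\sum_e\Delta N_{(e)}\le16T+\Delta N_0\log_2(\Delta N_0).\tag{2}$$

Choose colorings $\lambda_t$ representing $\mathcal D_t$, with $P$ color changes in total. Color the first stint of $v$ by $\lambda_0(v)$, and color each later stint by the color of $v$ in its first round. Color each block by its initial cluster. Define $X_t=1$ in Step 2 and $X_t=-1$ in Step 3. In Step 4, let $X_t=1$ if the two nodes have the same color, and $X_t=-1$ otherwise.

We claim that $X_t\ne\mathcal D_t(v_t,w_t)$ in at most $2\Delta P$ rounds. Call an occurrence *stale* if the item's current color differs from the color of its stint. Distinct stints with a stale occurrence can be charged to distinct color changes. So at most $\Delta P$ rounds have a stale occurrence.

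In any other round, Steps 2 and 4 give $X_t=\mathcal D_t(v_t,w_t)$. Suppose Step 3 does not. Then one occurrence is in the first block of an initial cluster $c$, and the other item $w$ has current color $c$. If $\lambda_0(w)=c$, then $w$ is past its first stint, because Step 2 did not apply. But that stint would already have filled the first block of $c$. Hence $\lambda_0(w)\neq c$, and $w$ was recolored to $c$ at some time. There are at most $P$ such colors $c$, and each first block has at most $\Delta$ occurrences. This proves the claim.

Give each color an independent uniform sign, and let $x_u$ be the sign of the color of node $u$. For the edge $\{u,v\}$ of a round in Step 4, $\mathbb E\,x_ux_v=(1+X_t)/2$. Averaging Theorem 5 over $x$ shows that the Step 4 rounds between two restarts have expected gain at least
$$\kappa\Big(\sum y_tX_t-4\beta\Delta N_{(e)}\Big),$$
where the sum is over those rounds. Every other round gains exactly $\kappa y_tX_t$. By the claim and (2),
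$$\mathbb E\sum_ty_th_t\ge\kappa\Big(\sum_ty_t\mathcal D_t(v_t,w_t)-4\Delta P-64\beta T-\beta^{-O(1)}\Big).$$
Since $64\beta=\delta$, this is the stated bound. Counters and adjacency lists are created on demand in balanced search trees, which gives the time bound. ∎

### A.5. Proof of Theorem 5

Let $J$ be the least power of two such that $J\ge J_0$ and $\beta^{-J}\ge\log N$, where $J_0\ge2^{12}$ is a large absolute constant. Then $\Delta^{O(J)}=(\beta^{-1}\log N)^{O(1)}$.

Run the procedure of Theorem 6, and use Hedge to combine the following $O(J^4)$ experts:

* the stake $0$;
* the stake $\xi_t$ divided by its upper bound;
* for each $\iota$ and $s\in\{-1,1\}$, $s$ times the stake of Algorithm 3 run on $(q_t^\iota,sy_t)$.

In Algorithm 3 take $\sigma=\beta^{33J}$, $\eta=\beta^{16J}$, and a large enough $K=\Delta^{O(J)}$. Since $\log(n'K)=O(\beta^{-J})$, the error term in Theorem 7 is $O(\beta^{16J}n')$. For large $J_0$ it is at most $\beta^{15J}n'/2$.

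Fix $x$ and write $\Sigma=\sum_ty_tx_{u_t}x_{v_t}\le\Delta N/2$. By Theorems 6 and 7, there is $\kappa_0=\Delta^{-O(J)}$ such that some expert has expected gain at least $\kappa_0\Delta N$ whenever $\Sigma\ge\beta\Delta N$. Hedge loses $O(\sqrt{\Delta N\log J})$. This is at most $\kappa_0\beta\Delta N$ for all $N\ge N_0$, for a suitable $N_0=\beta^{-O(1)}$.

If $\Sigma\ge\beta\Delta N$, our expected gain is at least $\kappa_0(1-\beta)\Delta N\ge\kappa_0\Sigma$. Otherwise, comparison with the zero expert gives at least $-\kappa_0\beta\Delta N\ge\kappa_0(\Sigma-2\beta\Delta N)$. ∎

### A.6. Proof of Theorem 6

Put $\theta=\Delta^{2/3}$ and $\gamma=\theta/\Delta=\Delta^{-1/3}$. Note that $2\gamma\le\beta^{100}$. Let $\mathbf 1_v$ be the coordinate vector of node $v$, and let $E_t=\mathbf 1_{u_t}\mathbf 1_{v_t}^\top+\mathbf 1_{v_t}\mathbf 1_{u_t}^\top$. Each round is either *kept* or *skipped*, by a rule given below. Set $A_t=y_tE_t$ if round $t$ is kept, and $A_t=0$ otherwise.

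A *word* is a sequence $\omega=t_1\cdots t_i$ of rounds, which we call its symbols. Its matrix is $A_\omega=A_{t_1}\cdots A_{t_i}$. At most $\Delta^i$ walks of length $i$ start at any node. Hence the sum of the entrywise absolute values $|A_\omega|$, over words of length $i$, has row and column sums at most $\Delta^i$.

A word is *admissible* if between any two equal symbols there is a larger one. Let $R_t^{(i)}$ be the sum of $A_\omega$ over admissible words of length $i$ with symbols at most $t$. This matrix is symmetric, and $R_t^{(0)}=\mathrm{Id}$. The largest symbol of an admissible word occurs once, and its two sides are arbitrary admissible words in smaller symbols. Therefore
$$R_t^{(i)}=R_{t-1}^{(i)}+\sum_{a+a'=i-1}R_{t-1}^{(a)}A_tR_{t-1}^{(a')}.\tag{3}$$
The purpose of admissibility is that this increment is linear in $y_t$.

Round $t$ is kept if and only if both endpoints $v\in e_t$ satisfy
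$$\sum_{i=1}^{2J}(1+i)^2\theta^{-2i}\|R_{t-1}^{(i)}\mathbf 1_v\|^2\le1.\tag{4}$$
This is decided before $y_t$ is seen. In a kept round,
$$\|R_{t-1}^{(i)}\mathbf 1_v\|\le\theta^i\qquad(v\in e_t,\ 0\le i\le2J).\tag{5}$$
Finally, let $c_t(v)=\Delta+1-|\{s\le t:v\in e_s\}|$, which lies in $[1,2\Delta]$.

**Lemma 8.** *Suppose vectors $Z_t(v)$ satisfy $Z_0(v)=0$ and $Z_t(v)=Z_{t-1}(v)+y_tH_t(v)$. Define the cross term $\Gamma_t=2\sum_vc_t(v)\langle Z_{t-1}(v),H_t(v)\rangle$. Then*
$$\sum_v\|Z_T(v)\|^2+\sum_t\sum_{v\in e_t}\|Z_{t-1}(v)\|^2\le2\Delta\sum_{t,v}\|H_t(v)\|^2+\sum_ty_t\Gamma_t.$$

**Proof.** In round $t$, the quantity $\sum_vc_t(v)\|Z_t(v)\|^2$ changes by
$$y_t\Gamma_t+\sum_vc_t(v)\|H_t(v)\|^2-\sum_{v\in e_t}\|Z_{t-1}(v)\|^2.$$
Sum over $t$. ∎

Define $\xi_t$ to be the cross term for $Z_t(v)=\big((1+i)\theta^{-i}R_t^{(i)}\mathbf 1_v\big)_{1\le i\le2J}$. It depends only on $e_t$ and on earlier rounds within distance $O(J)$ of $e_t$. Enumerating walks computes it, and tests (4), in $\Delta^{O(J)}$ time. The same count gives $|\xi_t|\le\Delta^{O(J)}$.

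For the rest of the proof, assume that $\sum_ty_tx_{u_t}x_{v_t}\ge\beta\Delta N$ and $\sum_ty_t\xi_t<N$. Write $R^{(i)}=R_T^{(i)}$.

**Lemma 9.** *We have $x^\top R^{(1)}x\ge\beta\Delta N$.*

**Proof.** We apply Lemma 8 to the process just defined. In a kept round, put
$$\mu_a=\theta^{-a}\|R_{t-1}^{(a)}\mathbf 1_{u_t}\|,\qquad \mu'_a=\theta^{-a}\|R_{t-1}^{(a)}\mathbf 1_{v_t}\|\qquad(0\le a\le2J).$$
By (4) and Cauchy–Schwarz, $\sum_a(1+a)^2\mu_a^2\le2$ and $\sum_a\mu_a\le2$. The same holds for $\mu'$.

The increment in (3) has Frobenius norm at most $2\theta^{i-1}\sum_{a+a'=i-1}\mu_a\mu'_{a'}$. Using $1+i=(1+a)+(1+a')$ and Young's convolution inequality,
$$\Big(\sum_v\|H_t(v)\|^2\Big)^{1/2}\le\frac2\theta\big(2\sqrt2+2\sqrt2\big).$$

In a skipped round $H_t=0$, and the round contributes more than $1$ to the left side of Lemma 8. The number of skipped rounds is thus at most
$$2\Delta T\cdot128\,\theta^{-2}+N\le129\Delta^{2/3}N\le\beta\Delta N/2.$$
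The claim follows because $x^\top R^{(1)}x=2\sum_{t\text{ kept}}y_tx_{u_t}x_{v_t}$. ∎

We next need to cut admissible words at a prescribed position. We work with formal series in the noncommuting symbols $1,\dots,T$. Let $\mathbf R_t$ be the sum of the admissible words with symbols at most $t$, including the empty word, and let a superscript $(i)$ select words of length $i$. As in (3), $\mathbf R_t=\mathbf R_{t-1}+\mathbf R_{t-1}\,t\,\mathbf R_{t-1}$. Inverting gives
$$\mathbf R_t^{-1}=\mathbf R_{t-1}^{-1}-\mathbf B_t,\qquad\mathbf B_t=\sum_{r\ge0}(-1)^r\,t\,(\mathbf R_{t-1}\,t)^r.$$
Hence $\mathbf R:=\mathbf R_T=\sum_{i\ge0}\mathbf B^i$, where $\mathbf B=\sum_t\mathbf B_t$.

Call $(-1)^r\,t\,\mathbf R_{t-1}^{(i_1)}\,t\cdots\mathbf R_{t-1}^{(i_r)}\,t$ the *brick* of time $t$ and shape $(i_1,\dots,i_r)$. Thus $\mathbf R$ is the sum of all products of bricks. Every word in a brick begins and ends with its largest symbol. In a product of length $\ell>p\ge1$, either a brick ends at position $p$, or one brick covers both $p$ and $p+1$. Therefore
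$$\mathbf R^{(\ell)}=\mathbf R^{(p)}\mathbf R^{(\ell-p)}+\sum_{a=1}^p\sum_{c=1}^{\ell-p}\mathbf R^{(p-a)}\,\mathbf B^{(a+c)}\,\mathbf R^{(\ell-p-c)}.\tag{6}$$
Substituting $A_t$ for $t$ turns bricks and the series $\mathbf B_t^{(l)},\mathbf B^{(l)}$ into matrices. We write $B_t^{(l)},B^{(l)}$ for the latter.

**Lemma 10.** *For $2\le l\le2J$, the sum of the entrywise absolute values of all brick matrices of length $l$ has row and column sums at most $(2\theta)^l$. In particular, $\|B^{(l)}\|_{\mathrm{op}}\le(2\theta)^l$.*

**Proof.** A brick matrix of time $t$ vanishes unless $t$ is kept, and it is supported on $e_t\times e_t$. By (5), the block of $R_{t-1}^{(i)}$ on $e_t\times e_t$ has absolute row sums at most $2\theta^i$. So a brick with $r$ inner factors has absolute row sums at most $2^r\theta^{l-1-r}$. There are $\binom{l-2}{r-1}$ such shapes, and a row meets at most $\Delta$ times $t$. The total is at most $2\Delta(\theta+2)^{l-2}\le(2\theta)^l$. The argument for columns is the same. ∎

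**Lemma 11.** *There is an integer $j\in[J/3,J]$ with $x^\top R^{(2j)}x\ge\beta^{6J}\Delta^{2j}N$.*

**Proof.** Let $\rho=\beta^2\Delta/2$, so that $2\theta\le\rho/3$. For $1\le J'\le J$, define
$$g(J')=\max_{0\le i\le J'}\frac{\|R^{(i)}x\|}{\rho^i\sqrt N}.$$
Lemma 9 gives $g(1)\ge2/\beta$, so the maximum is attained at some $j\ge1$. Apply (6) with $\ell=2j$ and $p=j$. By Lemma 10,
$$x^\top R^{(2j)}x\ge g(J')^2\rho^{2j}N\Big(1-\sum_{a,c\ge1}(2\theta/\rho)^{a+c}\Big)\ge\tfrac12\,g(J')^2\rho^{2j}N.\tag{7}$$
By Cauchy–Schwarz, $g(2J')\ge g(J')^2/2$ whenever $2J'\le J$. Iterating gives $g(J)\ge2\beta^{-J}$.

Now let $j$ attain $g(J)$. Then $g(J)\le(\Delta/\rho)^j\le\beta^{-3j}$, so $j\ge J/3$. The lemma follows from (7) and $\rho\ge\beta^3\Delta$. ∎

Fix this $j$, and set $\ell=2j$, $b=\lfloor j/2\rfloor$, and $p=j-b$. Then $p\ge b\ge J/7$ and $\ell=2p+2b$.

The *window* of a word of length $\ell$ consists of positions $p+1,\dots,p+2b$. Let $\chi(\omega)$ be $1$, $1/2$, or $0$ according as the largest symbol in the left half of the window is smaller than, equal to, or larger than the largest symbol in the right half. Reversing a word preserves admissibility and $x^\top A_\omega x$, and it replaces $\chi$ by $1-\chi$. Hence
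$$x^\top R^{(\ell)}x=2\sum_{\omega}\chi(\omega)\,x^\top A_\omega x,\tag{8}$$
where the sum is over admissible words of length $\ell$. The weight $\chi$ ensures that a long stretch of earlier edges precedes the latest edge of the window. That stretch will make our features spread out.

Expand (8) using (6). We regard the first term of (6) as the case $c=0$.

**Lemma 12.** *The terms with $c>b/2$ contribute at most $(2\gamma)^{b/2}\Delta^\ell N$ to (8) in absolute value.*

**Proof.** The terms with $c>2b$ are those in which one brick covers positions $p$ and $p+2b+1$. Their sum is invariant under reversal, so in this sum $\chi$ may be replaced by $1/2$.

Suppose $b/2<c\le2b$. Fix a brick, of time $t$, and the words before and after it. We check that $\chi$ is constant over the words of the brick.

* If $c\le b$, the brick meets only the left half of the window, and its largest symbol there is $t$.
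* If $c>b$, the brick's largest symbol in the right half is $t$. The left half lies inside the brick, and the shape determines whether its largest symbol equals $t$ or is smaller.

In all cases we can therefore sum inside each brick before taking absolute values. By Lemma 10, the total is at most
$$2N\sum_{a\ge1,\ c>b/2}\Delta^{\ell-a-c}(2\theta)^{a+c}\le(2\gamma)^{b/2}\Delta^\ell N.\qquad∎$$

For $0\le c\le b/2$ we absorb everything up to position $p+c$ into the row vectors
$$\zeta_{0,0}=x^\top R^{(p)},\qquad\zeta_{c,s}=\sum_{a=1}^px^\top R^{(p-a)}B_s^{(a+c)}\quad(c,s\ge1).$$
All other $\zeta_{c,s}$ are zero. For $s\ge1$ the vector $\zeta_{c,s}$ is supported on $e_s$. Lemma 10 gives $\sum_s|\zeta_{c,s}(v)|\le\Delta^{p+c}$ for every $v$.

What follows position $p+c$ is an arbitrary admissible word $\omega'$, whose first $2b-c$ symbols lie in the window. Among these symbols the largest, say $t'$, occurs at a unique position $a+1$. The weight $\chi$ is $0$ if $a<b-c$. Otherwise it is
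$$\chi_{s,t'}:=[s<t']+\tfrac12[s=t'].$$
This rule makes sense for any admissible $\omega'$ of length at least $2b-c$.

For $0\le i\le p$, let $F_t^{(i)}$ be the sum of $\zeta_{c,s}A_{\omega'}$ with these weights. The sum is over $c\le b/2$, all $s$, and all admissible $\omega'$ of length $2b-c+i$ with symbols at most $t$. The terms of (8) with $c\le b/2$ add up to $2F_T^{(p)}x$. Lemmas 11 and 12 thus give
$$\beta^{6J}\le(2\gamma)^{b/2}+\frac{2\|F_T^{(p)}\|}{\Delta^\ell\sqrt N}.\tag{9}$$

Split the words that contain $t$ according to whether $t$ lies after the window or inside it. This gives
$$F_t^{(i)}-F_{t-1}^{(i)}=\sum_{i'<i}F_{t-1}^{(i')}A_tR_{t-1}^{(i-1-i')}+\sum_{c\le b/2}\ \sum_{a=b-c}^{2b-c-1}f_t^{c,a}A_tR_{t-1}^{(i+2b-1-c-a)},\tag{10}$$
where
$$f_t^{c,a}=\sum_s\chi_{s,t}\,\zeta_{c,s}R_{t-1}^{(a)},\qquad\|f_t^{c,a}\|_\infty\le\Delta^{p+c+a}.$$
Write (10) as $y_tH_t^{(i)}$, where $H_t^{(i)}$ has $E_t$ in place of $A_t$ in kept rounds and is zero in skipped rounds. Let $\Gamma_t^{(i)}$ be the corresponding cross term in Lemma 8.

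**Lemma 13.** *For some $i\le p$, we have $\sum_ty_t\Gamma_t^{(i)}>\beta^{14J}\Delta^{2(p+2b+i)}N$.*

**Proof.** Suppose not. Let $\mathcal E_i^2$ be the left side of Lemma 8 for the process $F_t^{(i)}$. By (5), the second sum in (10) has norm at most
$$\sum_{c,a}2\Delta^{p+c+a}\theta^{i+2b-1-c-a}\le4b\,\theta^i\Delta^{p+2b-1}.$$
The term $i'$ of the first sum has norm at most $\sqrt2\,\theta^{i-1-i'}\big(\sum_{v\in e_t}F_{t-1}^{(i')}(v)^2\big)^{1/2}$.

Lemma 8, Minkowski's inequality, and $2\Delta T\le\Delta^2N$ now give
$$\mathcal E_i\le2\sqrt\Delta\sum_{i'<i}\theta^{i-1-i'}\mathcal E_{i'}+4b\,\theta^i\Delta^{p+2b}\sqrt N+\beta^{7J}\Delta^{p+2b+i}\sqrt N.$$
Put $\bar{\mathcal E}_i=\mathcal E_i/(\Delta^{p+2b+i}\sqrt N)$. Since $2\sqrt\Delta\le\theta$,
$$\bar{\mathcal E}_i\le\sum_{i'<i}\gamma^{i-i'}\bar{\mathcal E}_{i'}+4b\gamma^i+\beta^{7J}.$$
Induction on $i$ gives $\bar{\mathcal E}_i\le4b(2\gamma)^i+2\beta^{7J}$. Substitute this into (9), and use $2\gamma\le\beta^{100}$ and $p\ge b\ge J/7$:
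$$\beta^{6J}\le(2\gamma)^{b/2}+8b(2\gamma)^b+4\beta^{7J}\le6\beta^{7J}.$$
This is impossible, because $\beta^J<1/6$. ∎

**Proof (Theorem 6).** It remains to express the cross terms through spread features. Let $z$ have the coordinates $\zeta_{c,s}(v)/\Delta^{p+c}$. They are indexed by the triples $(0,0,v)$, and by the triples $(c,s,v)$ with $1\le c\le b/2$ and $v\in e_s$. There are at most $N+bT\le n'$ coordinates, and all lie in $[-1,1]$. We pad $z$ with zeros. The vector $z$ depends on $x$ and on the whole sequence, but the procedure never needs to know it.

Call a quantity *simple in round $t$* if it equals $\langle q,z\rangle$ for a vector $q$ such that

* $q$ is determined by $j$ and by the data seen before $y_t$, and
* $\|q\|_1\le1$ and $\|q\|\le\gamma^{b/2}$.

A combination of simple quantities, with known coefficients of total absolute value at most one, is simple.

If $t'\le t$ is kept and $u\in e_{t'}$, then $f_{t'}^{c,a}(u)/\Delta^{p+c+a+1}$ is simple. Indeed, its coefficient at $(c,s,v)$ is $\chi_{s,t'}R_{t'-1}^{(a)}(v,u)/\Delta^{a+1}$, and each $v$ has at most $\Delta$ indices $s$. Counting walks gives the $\ell_1$ bound. The Euclidean bound follows from (5) and $a\ge b-c\ge b/2$.

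Next, split each word in $F_{t-1}^{(i)}(v)$ just before the largest symbol $t'$ of its window part. The $a$ symbols before $t'$ form an arbitrary admissible word in smaller symbols, whatever the rest of the word is. Summing over them and over $s$ gives $f_{t'}^{c,a}(u)$ for an endpoint $u$ of $e_{t'}$. The rest is one of at most $\Delta^{2b-c+i-a}$ walks ending at $v$, with a known coefficient in $\{0,\pm1\}$. There are at most $J^2$ pairs $(c,a)$. Hence
$$F_{t-1}^{(i)}(v)\big/\big(J^2\Delta^{p+2b+i+1}\big)$$
is simple in round $t$.

By (10), in a kept round $\Gamma_t^{(i)}$ is a sum of at most $2J^2$ products
$$2\,\psi\cdot\sum_vc_t(v)\,R_{t-1}^{(l)}(u',v)\,F_{t-1}^{(i)}(v).$$
Here $\{u,u'\}=e_t$, the factor $\psi$ is $F_{t-1}^{(i')}(u)$ or $f_t^{c,a}(u)$, and $l$ is the matching length in (10). In both cases $\psi$ is $J^2\Delta^{p+2b+i-l}$ times a simple quantity. The sum over $v$ is $2J^2\Delta^{p+2b+i+l+2}$ times a simple quantity.

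A product of two simple quantities is a difference of squares of two simple quantities, since $\psi_1\psi_2=(\frac{\psi_1+\psi_2}2)^2-(\frac{\psi_1-\psi_2}2)^2$. Thus $\Gamma_t^{(i)}$ is a sum of at most $4J^2$ terms
$$\pm4J^4\Delta^2\,\Delta^{2(p+2b+i)}\langle q_t,z\rangle^2,$$
whose indexing and signs are the same in every round. We take $q_t=0$ in skipped rounds. By Lemma 13, one of these sequences satisfies
$$\Big|\sum_ty_t\langle q_t,z\rangle^2\Big|\ge\frac{\beta^{14J}N}{16J^6\Delta^2}\ge\beta^{15J}n'.$$
The last step uses $16J^7\Delta^3\le\beta^{-J}$, which holds for $J\ge2^{12}$.

The procedure outputs these vectors for all $j\in[J/3,J]$ and all $i\le p$, which makes $O(J^4)$ sequences. Each vector has $\|q_t\|^2\le\gamma^b\le\beta^{700J/21}\le\beta^{33J}$. Each is obtained by enumerating walks of length $O(J)$ near $e_t$, so its support size and its computation time are $\Delta^{O(J)}$. ∎

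### A.7. Proof of Theorem 7

There are at most $2n'$ coordinates, each with $K$ initial tokens, and each round creates at most $K$ more. So there are at most $Q$ tokens. Their movements, and the vectors $a_{t,l}$, are determined by the input sequence. A round touches $O(K^2)$ tokens, which gives the time bound.

Let $M(w)$ be the product of all gates in the order applied, viewed as a function of $w\ne0$. Gates of the same level act on disjoint sets of tokens, and each token meets its gates in increasing order of level. Gates on disjoint tokens commute, so
$$M(w)=M_{K-1}(w)\cdots M_0(w),\qquad M_l(w)=\mathrm{Id}+\sum_t(w^{\tau_{t,l}}-1)\,a_{t,l}a_{t,l}^\top.$$
For the same reason, the row vector used in Step 2 is
$$a_{t,l}^\top U_{w,l}=a_{t,l}^\top M_{l-1}(w)\cdots M_0(w)\,\Xi_l.$$

By induction on $l$, the matrix $M_l$ depends only on $\Xi_0,\dots,\Xi_l$. Hence $\Xi_l$ is independent of the vectors that it sketches in Step 2. Let $p_{t,l}$ be defined like $\hat p_{t,l}$, but without the factor $\Xi_l$. Apply the random projection bound to real and imaginary parts and take a union bound. With probability at least $1-\eta$,
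$$\hat p_{t,l}\in(1\pm\eta)\,p_{t,l}\qquad\text{for all }t,l.$$
The complementary event costs at most $2\eta T$ in expectation, so we assume from now on that these inequalities hold.

**The learner's gain.** Let $\Phi$ be $1/Q$ times the average, over $w\in\Omega$, of the squared Frobenius norm of the product of the gates applied so far. Initially $\Phi\le1$. Gate $(t,l)$ changes $\Phi$ by
$$(e^{2\eta\tau_{t,l}}-1)\,p_{t,l}\le2\eta\,(\tau_{t,l}h_{t,l}+5\eta)\le1.$$
For $\tau_{t,l}=1$ this uses $p_{t,l}\le h_{t,l}/(1-\eta)$, which holds because $\hat p_{t,l}<1$. For $\tau_{t,l}=-1$ it uses $p_{t,l}\ge h_{t,l}/(1+\eta)$. Since $\Phi\ge0$, we obtain
$$\sum_{t,l}\tau_{t,l}h_{t,l}\ge-\frac1{2\eta}-5\eta KT,\qquad\Phi_{\mathrm{final}}\le1+KT.\tag{11}$$

**The comparator's gain.** Let $X_t=\langle q_t,z\rangle^2\le1$. Let $\hat z$ give the value $\sqrt\sigma\,z_i$ to every token of an original coordinate $i$, and zero to all other tokens. Then $\langle a_{t,l},\hat z\rangle^2=X_t$ and $\|\hat z\|^2\le\sigma Q$. If $\hat z=0$, then (12) below is trivial. Otherwise define
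$$f(w)=\hat z^\top M(w)\hat z/\|\hat z\|^2.$$
This is a Laurent polynomial with exponents in $[-K,K]$. On the unit circle every gate is unitary, so $|f|\le1$ there. Moreover,
$$f(1)=1,\qquad f'(1)=\sum_{t,l}\tau_{t,l}X_t\big/\|\hat z\|^2.$$

The convex function $s\mapsto\log\max_{|w|=e^s}|f(w)|$ vanishes at $0$ and is at least $\log|f(e^s)|=sf'(1)+O(s^2)$. Its value at $\eta$ is therefore at least $\eta f'(1)$. On the other hand, Cauchy–Schwarz and the discrete Parseval identity give
$$\max_{|w|=e^\eta}|f(w)|^2\le\sum_{w\in\Omega}|f(w)|^2\le(2K+1)\,Q\,\Phi_{\mathrm{final}}.$$
Together with (11), these two bounds yield
$$\sum_{t,l}\tau_{t,l}X_t\le\frac{\sigma Q}{2\eta}\log\big((2K+1)Q(1+KT)\big).\tag{12}$$

**Combining the bounds.** If $\tau_{t,l}\ne y_t$, then $y_t-\tau_{t,l}=1$ and $h_{t,l}=1\ge X_t$. Hence
$$K\sum_ty_t(h_t-X_t)\ge\sum_{t,l}\tau_{t,l}(h_{t,l}-X_t).$$
Apply (11) and (12), divide by $K$, and use $Q=3n'K$, $T\le n'$, and $K\ge\eta^{-2}$. This gives the claimed bound. ∎
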